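# The Price of a Fixed Decomposition: Runtime Lower Bounds for Multi-Objective Minimum Weight Base Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Do, Neumann, Neumann and Sutton proved that MOEA/D finds all extreme points of a minimum weight base problem with a constant number $k$ of objectives in expected polynomial time, provided its trade-offs are tailored to the instance. We show that this proviso cannot be removed, even for spanning trees of a path with doubled edges. Let the weights be integers up to $W$, and let the number $m$ of edges be at least a large multiple of $\log W$. Any algorithm that sees the weights only by comparing solutions under $L$ weighted sums fixed in advance needs $\Omega(W/(\sqrt L\log W))$ evaluations to find all extreme points. Any algorithm that only compares individual objectives needs $\Omega((W/\log W)^{k-1})$. MOEA/D with neighborhood size 1 and any fixed trade-off set needs $\Omega((W/m)^{k(k-1)})$. Up to factors polynomial in $m$ and $\log W$, the first bound is tight for $k=2$, the second is attained by GSEMO, and the third is attained by a uniform grid of trade-offs.

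## 1 Introduction

Evolutionary multi-objective algorithms commonly select solutions either by dominance, as GSEMO and NSGA-II do, or by decomposing the problem into scalar subproblems, as MOEA/D does [16]. The minimum spanning tree problem and its matroid generalization are among the few combinatorial problems on which both approaches have been analyzed. The usual goal is to find the extreme points of the non-dominated front.

For bi-objective spanning trees, Neumann [10] bounded the run-time of GSEMO by a function that is nearly linear in the largest weight $W$. Cerf et al. [2] sharpened this bound and extended it to NSGA-II. Do, Neumann, Neumann and Sutton [4] obtained a bound for MOEA/D that is logarithmic in $W$, for every matroid and every constant number $k$ of objectives. Recent work still records this gap between polynomial and pseudo-polynomial guarantees [14], and we know of no lower bound that explains it. The two kinds of guarantee also rest on different assumptions. GSEMO is told nothing about the weights, whereas the trade-offs in [4] come from an exact algorithm run on the same instance.

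In this paper, we determine what finding the extreme points costs without such help. The table gives the worst-case run-times, omitting factors polynomial in $m$ and $\log W$. The upper bounds hold for all matroids. The lower bounds hold for spanning trees in multigraphs with $m\ge C\log W$ edges, where $C$ depends only on $k$.

| Algorithm | Lower and upper bound | Theorems |
|---|---|---|
| Best algorithm comparing $L\ge2$ fixed weighted sums, $k=2$ | $1+W/\sqrt L$ | 2, 4 |
| GSEMO, and the best algorithm comparing individual objectives | $W^{k-1}$ | 3, 4 |
| MOEA/D with the best fixed trade-off set and neighborhood size 1 | $W^{k(k-1)}$ | 7 |

The first two lower bounds allow arbitrary variation operators and unlimited memory. By the first, no fixed trade-off set makes MOEA/D polynomial, whatever its neighborhood size. By the second, the advantage over GSEMO suggested in [4] is real, and can be exponential. The third shows that for large weights this advantage is reversed when the trade-offs are fixed and the subproblems run independently. We also prove exponential lower bounds for Tchebycheff decomposition with at most $2^m$ fixed trade-offs, and for NSGA-II under a convention on sorting ties. Dichotomic search [8] and the convex GSEMO of Neumann and Witt [11] escape these bounds because they compute slopes from objective values.

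Comparison-based lower bounds were previously studied by Teytaud [15] for continuous multi-objective problems, and by Doerr and Winzen [6] for single-objective ones. As usual in black-box complexity [7], we average over random instances. We start from the binary weights with which Hamacher and Ruhe [8] made every spanning tree non-dominated. We then perturb them so that a random tree becomes extreme while no available comparison changes. The exponent $k(k-1)$ needs a different construction, based on the geometry of numbers.

## 2 Preliminaries & Problem

An instance consists of a matroid with $m$ elements, rank function $r$ and rank $n\ge2$, together with a weight vector $w_e\in\{1,\dots,W\}^k$ for each element $e$. Throughout, $W\ge2$, $k\ge 2$ is constant, $d:=k-1$, and hidden constants depend only on $k$. We identify subsets with bit strings. The *image* of $x$ is $wx:=\sum_{e\in x}w_e$, and $x$ is *spanning* if $r(x)=n$.

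A *trade-off* is a non-zero vector $\lambda\in\mathbb R^k_{\ge0}$. The image $y$ of a base is an *extreme point* if, for some trade-off $\lambda$, it is the only image of a base that minimizes $\lambda^\top y$. The *run-time* of an algorithm is the number of search points it evaluates until every extreme point is the image of an evaluated base.

As in [4], the evolutionary algorithms minimize the fitness vector
$$g(x):=m(n-r(x))w_{\max}\mathbf 1+wx,$$
where $w_{\max}$ is the largest weight. A set of higher rank is strictly better in every coordinate of $g$. Mutation flips each bit independently with probability $1/m$, so a prescribed flip of one or two bits has probability at least $1/(3m^2)$. GSEMO starts from a uniformly random string and repeatedly mutates a uniformly chosen member of its population. It keeps one solution for each non-dominated fitness vector seen so far.

**Definition 1.** A *comparison algorithm with $L$ trade-offs* knows the matroid, $k$ and $W$, and may be randomized. It first selects at most $L$ trade-offs. Its only information about the weights is the sign of $\lambda^\top(wx-wy)$, for every selected $\lambda$ and every two evaluated search points $x,y$. An algorithm with *$R$ rounds* may select up to $L$ further trade-offs on each of $R-1$ later occasions. An algorithm is *objective-wise* if its trade-offs are the unit vectors $\mathbf e_1,\dots,\mathbf e_k$.

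GSEMO is objective-wise, as is any algorithm guided only by dominance. We use the following known facts.

- **(F1)** Greedy, run on an order that sorts the scalar weights $\lambda^\top w_e$, returns a minimum base. If only elements with equal weight vectors are tied, then all minimum bases have the same image [4, Lemma 1].
- **(F2)** Transposing two adjacent elements of the order either preserves the Greedy base or replaces one of these elements by the other [4, Lemma 3].
- **(F3)** For positive scalar weights and a spanning set $x$, there are distinct flips of one or two bits, each giving a spanning set, whose weight decreases sum to at least the excess of $x$ over a minimum base [13, Proposition 9].
- **(F4)** A non-negative integer process that starts at $X_0\ge1$ and loses at least an $\varepsilon$-fraction of its value per step in expectation reaches $0$ in expected time at most $(1+\ln X_0)/\varepsilon$ [5].

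## 3 Properties of extreme points and their trade-offs

All our lower bounds use the same graph.

**Definition 2.** Let $m=2n$ and $Z:=\lfloor W/2\rfloor$. Let $v_1,\dots,v_n\in\mathbb Z^k$ satisfy
$$\sum_{i=1}^n|(v_i)_j|<Z\qquad\text{for } j=1,\dots,k.\tag{1}$$
The corresponding *doubled path* consists of $n$ consecutive pairs of parallel edges $a_i,b_i$, with weights $Z\mathbf 1$ and $Z\mathbf 1+v_i$ respectively.

The weights lie in $\{1,\dots,W\}$, and a spanning tree takes one edge from each pair. For any two search points,
$$wx-wy=(|x|-|y|)Z\mathbf 1+\sum_i z_iv_i,\qquad z_i:=x_{b_i}-y_{b_i}\in\{-1,0,1\}.\tag{2}$$
By (1), a set with fewer edges is strictly lighter in every objective. So only comparisons between sets of equal size can depend on the $v_i$.

We say that an algorithm *needs $T$ evaluations* if, on some doubled path with the given $m$, $k$ and $W$, its run-time is at least $T$ with probability at least $1/2$. In such statements $m$ is even. By averaging, it suffices to prove the probability bound for a random doubled path.

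A *hidden family* is a family of doubled paths indexed by $\eta\in\{-1,1\}^\ell$, in which $v_i=0$ for $i>\ell$ and some trade-off $\lambda^*$ satisfies $\lambda^{*\top}v_i=\eta_i$ for all $i\le\ell$ and all $\eta$.

**Lemma 1.** *A fixed list of $T$ search points contains bases for all extreme points in at most $T$ members of a hidden family.*

*Proof.* The trees that are optimal for $\lambda^*$ are those which, for each $i\le \ell$, use $b_i$ exactly when $\eta_i=-1$. They share an image, which is therefore extreme, and no other tree has this image. Each search point is such a tree for at most one $\eta$. ∎

Next, we ask how many trade-offs are needed to serve all instances at once. Onn and Rozenblit [12] showed that for bounded weights, the number of linear subproblems required is bounded independently of the matroid. We need an explicit bound for the uniform grid [3]
$$\Lambda_D:=\{\lambda\in\tfrac1D\mathbb Z^k_{\ge0}:\|\lambda\|_1=1\},\qquad D:=k^2\,k!\,W^k.$$

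**Lemma 2.** *Every extreme point of every instance is the unique optimal image for an integer trade-off $\mu$ with $\|\mu\|_1\le k\,k!\,W^{k-1}$, and also for some $\lambda\in\Lambda_D$.*

*Proof.* The hyperplanes orthogonal to the non-zero differences $\delta=w_e-w_{e'}$ cut the positive orthant into open cones, which we call *cells*. By (F1), the optimal image is unique and constant on each cell. The trade-offs for which a given image is the unique optimum form a relatively open set, so every extreme point is the optimal image of some cell.

The closure of this cell has $k$ linearly independent extreme rays. By Cramer's rule, each contains a non-zero integer vector with entries at most $(k-1)!\,W^{k-1}$. The sum $\mu$ of these vectors lies in the cell and satisfies the claimed bound.

Rounding the coordinates of $\mu/\|\mu\|_1$ gives $\lambda\in\Lambda_D$ at $L_1$-distance less than $k/D\le1/(W\|\mu\|_1)$. Since $|\mu^\top\delta|\ge1$ and $\|\delta\|_\infty\le W$, the numbers $\lambda^\top\delta$ and $\mu^\top\delta$ have the same sign for every $\delta$. The claim follows from (F1). ∎

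Conversely, cells of diameter $O(W^{-k})$ can be placed at a constant fraction of all locations. For vectors $u_1,\dots,u_{2d}$, call a trade-off $\lambda$ *far* if
$$\max_j\lambda^\top u_j\ \ge\ \tfrac18\max_j|\lambda^\top u_j|\ >\ 0 .$$

**Lemma 3.** *There is a constant $C$ such that for every real $H\ge1$ there are random vectors $u_1,\dots,u_{2d}\in\mathbb Z^k$, with $\|u_j\|_\infty\le CH$, that have the following properties.*

*(a) There is always a trade-off $\lambda^*$ with $\lambda^{*\top}u_j<0$ for all $j$.*

*(b) Every fixed trade-off is far with probability at least $1-CH^{-kd}$.*

*Proof.* Write vectors as $z=(z',z_k)$ with $z'\in\mathbb R^d$. For $\alpha\in[1,2]^d$, the linear map
$$Az:=\big(z'/H,\ H^d(\alpha^\top z'+z_k)\big)$$
has determinant 1. Call $\alpha$ *good* if $\|Az\|_\infty>1/4$ for all non-zero $z\in\mathbb Z^k$.

A violating $z$ has $0<\|z'\|_\infty\le H/4$. This requires $H\ge4$ and leaves at most $(3H/4)^d$ choices of $z'$. For each choice and uniformly random $\alpha$, the number $\alpha^\top z'$ is uniform modulo 1. It is thus within $H^{-d}/4$ of an integer with probability $H^{-d}/2$. Hence the good vectors have measure at least $1/2$, and we draw $\alpha$ uniformly among them.

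By Minkowski's second theorem [1], the successive minima of the lattice $A\mathbb Z^k$ in the maximum norm have product at most 1. Each exceeds $1/4$, so the lattice contains $k$ independent vectors of norm at most $4^d$. Rounding coefficients with respect to these vectors shows that every point of $\mathbb R^k$ is within distance $\rho:=k4^d$ of the lattice. Put $K:=4k\rho$. For each $j\le d$ and each sign, take the lexicographically first $u_{j,\pm}\in\mathbb Z^k$ with
$$\|Au_{j,\pm}-K(\pm\mathbf e_j-\mathbf e_k)\|_\infty\le\rho .$$
These are our $2d$ vectors. From $\|Au_{j,\pm}\|_\infty\le2K$ we get $\|u_{j,\pm}\|_\infty\le4kKH$.

For a trade-off $\lambda$, let $\nu:=(H(\lambda'-\lambda_k\alpha),\,\lambda_kH^{-d})\ne0$. Then $\lambda^\top z=\nu^\top Az$ for all $z$, so
$$|\lambda^\top u_{j,\pm}-K(\pm\nu_j-\nu_k)|\le\rho\|\nu\|_1.\tag{3}$$
For $\lambda^*=(\alpha,1)$ we have $\nu=H^{-d}\mathbf e_k$, and (3) gives (a).

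For (b), let $s:=\max_{j\le d}|\nu_j|$. If $s\ge2\nu_k$, then $s>0$ and the right side of (3) is at most $Ks/4$. One of the numbers $\lambda^\top u_{j,\pm}$ is then at least $Ks/4$, and all have absolute value at most $2Ks$. So $\lambda$ is far. Otherwise $\lambda_k>0$ and $\|\alpha-\lambda'/\lambda_k\|_\infty<2H^{-k}$, which has probability at most $2\cdot4^dH^{-kd}$. ∎

Call a trade-off set *universal* if, in every instance with weights up to $W$, every extreme point is optimal for one of its members, with ties allowed. A set that is sufficient or complete in the sense of [4] for all these instances must be universal.

**Theorem 1.** *The smallest universal trade-off set has size $\Theta(W^{k(k-1)})$. The lower bound already holds for doubled paths with $4(k-1)$ edges.*

*Proof.* By Lemma 2, the grid $\Lambda_D$ is universal, and it has $O(W^{kd})$ members. For the lower bound we may assume that $W$ is large. Apply Lemma 3 with $H=Z/(4dC)$ and set $v_j=u_j$, so that (1) holds. By (a), the image of the tree $\{b_1,\dots,b_{2d}\}$ is extreme. It is not optimal for any far trade-off. By (b) and a union bound, a universal set $\Lambda$ satisfies $|\Lambda|\,CH^{-kd}\ge1$. ∎

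## 4 Computation of extreme points by comparisons

An algorithm may find extreme points that are optimal for none of its trade-offs, so Theorem 1 is not yet a run-time bound. In this section, we bound the number of evaluations directly.

### 4.1 Lower bounds

**Theorem 2.** *For $k\ge2$ and $L,R\ge1$, every comparison algorithm with $R$ rounds of $L$ trade-offs needs*
$$\Omega\left(\min\left\{2^{m/2},\ \frac{W}{(L+1)^{R/2}\log W}\right\}\right)\text{ evaluations.}$$

*Proof.* It suffices to treat $k=2$. For larger $k$ we make objectives $2,\dots,k$ identical, so that $\lambda$ acts as $(\lambda_1,\lambda_2+\dots+\lambda_k)$.

*The instances.* Let $J:=(L+1)^R$. Let $\mathcal F$ be the set of coprime pairs $(p,q)$ with $Q<p\le2Q$ and $1\le q<p$. As $|\mathcal F|=\Omega(Q^2)$ [9], we can choose an integer $Q=O(\sqrt J)$ with $|\mathcal F|\ge4J$. Let $\ell\le n$ be the largest non-negative integer with $18Q\ell2^\ell\le Z$. Then $2^\ell$ has at least the order claimed in the theorem, and we may assume $\ell\ge2$.

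For $(p,q)\in\mathcal F$, take integers $0<p'<p$ and $0\le q'<q$ with $qp'-pq'=1$. Define
$$u:=(p,-q),\qquad u':=(p',-q'),\qquad v_i:=9\ell\,2^{i-1}u+\eta_iu'\quad(i\le\ell),$$
and $v_i:=0$ for $i>\ell$. The choice of $\ell$ ensures (1). For each $(p,q)$ this is a hidden family, with $\lambda^*=(q,p)$.

*Informative trade-offs.* Call $\lambda$ *near* $(p,q)$ if $|\lambda^\top u|\le\lambda_2/(8p)$. In that case $\lambda_2>0$ and $|\lambda_1/\lambda_2-q/p|<1/(8Q^2)$. The fractions $q/p$ of distinct pairs differ by at least $1/(4Q^2)$, so each trade-off is near at most one pair.

Suppose that $\lambda$ is not near $(p,q)$. Since $u'=(p'/p)u+(0,1/p)$, we have
$$|\lambda^\top u'|\le|\lambda^\top u|+\lambda_2/p<9|\lambda^\top u|.$$
For non-zero $z\in\{-1,0,1\}^\ell$, the integer $s(z):=\sum_iz_i2^{i-1}$ is non-zero, while $|\sum_iz_i\eta_i|\le\ell$. Therefore
$$\operatorname{sign}\Big(\lambda^\top\sum_iz_iv_i\Big)=\operatorname{sign}(s(z))\cdot\operatorname{sign}(\lambda^\top u).\tag{4}$$
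This also holds for $z=0$, and the right side does not involve $\eta$.

*The run.* Fix the random choices of the algorithm and let $T:=2^{\ell-2}$. The *reference run* for $(p,q)$ answers each comparison by size if the two sizes differ, and by the right side of (4) otherwise. It ends after $T$ evaluations, and is aborted as soon as a trade-off near $(p,q)$ is selected.

Until it is aborted, this run depends on $(p,q)$ only through the position of $q/p$ among the selected ratios $\lambda_1/\lambda_2$. Each round allows at most $L+1$ positions. So at most $(L+1)^{t-1}$ different histories reach the $t$-th selection, and all reference runs together select at most $\sum_{t=1}^RL(L+1)^{t-1}<J$ trade-offs. Hence the run is aborted for at most a quarter of the pairs in $\mathcal F$.

For each remaining pair, (2) and (4) show that the actual run equals the reference run for every $\eta$. Choose $(p,q)$ and $\eta$ uniformly. By Lemma 1, the run-time is at most $T$ with probability at most $1/4+T/2^\ell=1/2$. ∎

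Adapting the trade-offs a few times therefore does not help. Setting $W=2^{m/2}$ gives the following.

**Corollary 1.** *A comparison algorithm that selects polynomially many trade-offs per round, and has expected run-time polynomial in $m$ and $\log W$, must use $\Omega(m/\log m)$ rounds when $W=2^{m/2}$.*

If only individual objectives are compared, we can hide $k-1$ independent blocks of bits.

**Theorem 3.** *Every objective-wise algorithm needs $\Omega(\min\{2^{m/2},(W/\log W)^{k-1}\})$ evaluations.*

*Proof.* We may assume that $m$ and $W$ are large. Let $\ell$ be the largest integer with $d\ell\le n$ and $k(\ell+1)2^\ell\le Z$. Index $d\ell$ of the pairs by $j\le d$ and $i\le\ell$, and set
$$v_{j,i}:=\big((\ell+1)2^{i-1}+\eta_{j,i}\big)\mathbf e_j-2^{i-1}\mathbf e_k .$$
The other vectors are zero. Condition (1) holds, and $\lambda^*=(1,\dots,1,\ell+1)$ makes this a hidden family with $2^{d\ell}$ members.

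Consider the sum in (2). Its last coordinate does not involve $\eta$. Its $j$-th coordinate, for $j\le d$, has the sign of $\sum_iz_{j,i}2^{i-1}$. Indeed, this integer vanishes only if all $z_{j,i}$ vanish, and $|\sum_iz_{j,i}\eta_{j,i}|<\ell+1$. So for fixed random choices, the algorithm evaluates the same points for every $\eta$. By Lemma 1 it needs $2^{d\ell}/2$ evaluations. ∎

### 4.2 Matching upper bounds

For a set $\Gamma$ of $k$ linearly independent trade-offs, let $\mathrm{GSEMO}_\Gamma$ be GSEMO with the objectives $\lambda^\top g$, $\lambda\in\Gamma$. The next lemma adapts the potential function of Cerf et al. [2].

**Lemma 4.** *Suppose that the population of $\mathrm{GSEMO}_\Gamma$ consists of spanning sets and never has more than $M$ members. Let $Y$ be a set of extreme points, each of which is the unique optimal image for an integer trade-off of norm $W^{O(1)}$ in the cone generated by $\Gamma$. Then bases for all points of $Y$ are found in expected time $O(m^2M\log(mW))$.*

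*Proof.* Let $\mu_y$ be the trade-off for $y\in Y$, and let $\Phi_y:=\min_x\mu_y^\top(wx-y)$, where $x$ ranges over the population. This is a non-negative integer, and it vanishes only if the population contains a base with image $y$. It never increases, because $\mu_y$ lies in the cone of $\Gamma$. For the same reason, every spanning offspring that would decrease it is accepted.

A minimizing member is mutated with probability at least $1/M$. By (F3), the expected decrease of $\Phi_y$ is at least $\Phi_y/(3m^2M)$. Now apply (F4) to $\sum_{y\in Y}\Phi_y$, which is initially $(mW)^{O(1)}$. ∎

**Theorem 4.** *The following hold for every matroid.*

*(a) GSEMO has expected run-time $O(m^{k+1}W^{k-1}\log(mW))$.*

*(b) For $k=2$ and $L\ge2$, some one-round comparison algorithm with $L$ trade-offs has expected run-time at most $m^{O(1)}(1+W/\sqrt L)\log W$.*

*Proof.* (a) All members of the population have the same rank $r_0$, and at least $n-r_0$ one-bit flips raise it. So they are spanning after $O(m\log n)$ expected steps. No two members agree in the first $k-1$ objectives, so from then on we may take $M=(mW)^{k-1}$. Lemmas 2 and 4 give the bound.

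(b) Let $Q:=\min\{\lfloor\sqrt{L-1}\rfloor,W\}$. Select the trade-offs $(a,b-a)$ for all reduced fractions $a/b\in[0,1]$ with $b\le Q$. There are at most $Q^2+1\le L$ of them. Consecutive trade-offs $\lambda,\lambda'$ bound a *sector*, and we name them so that $\|\lambda'\|_1\ge\|\lambda\|_1$. Consecutive Farey fractions satisfy $|ab'-a'b|=1$ and $b+b'>Q$ [9]. Hence
$$\|\lambda'\|_1>Q/2,\qquad \|\lambda'\|_1\,\lambda-\|\lambda\|_1\,\lambda'=\pm(1,-1).$$

Two elements with weight difference $\delta$ *cross* in the sector if $\lambda^\top\delta$ and $\lambda'^\top\delta$ have strictly opposite signs. In that case the identity gives $\|\lambda'\|_1|\lambda^\top\delta|\le|\delta_1-\delta_2|\le2W$, so
$$|\lambda^\top\delta|\le4W/Q.\tag{5}$$
Two elements cross in at most one sector, so fewer than $m^2$ sectors contain a crossing.

The algorithm first evaluates all singletons. For each sector, it then knows the lexicographic order of the elements by ($\lambda$-weight, $\lambda'$-weight, index), and also the order with $\lambda$ and $\lambda'$ interchanged. Let $B$ and $B'$ be the respective Greedy bases. Each of these orders belongs to one of the at most $m^2$ cells in the proof of Lemma 2. So at most $m^2$ distinct bases arise over all sectors, and the algorithm evaluates them. This finds the optimal image for the interior of every sector without a crossing.

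For each other sector, it runs $\mathrm{GSEMO}_{\{\lambda,\lambda'\}}$ starting from $B'$, and it interleaves these runs. The two orders of a sector disagree exactly on the crossing pairs, so they are connected by at most $\binom m2$ adjacent transpositions of such pairs. By (F2) and (5),
$$\lambda^\top wB'-\lambda^\top wB\le2m^2W/Q .$$
Since $B$ is optimal for $\lambda$ and $B'$ is optimal for $\lambda'$, the members of the population have distinct integer $\lambda$-weights between those of $B$ and $B'$. We may thus take $M=1+2m^2W/Q$.

A cell of any extreme point meets the interior of some sector. The intersection is bounded by rays through two integer vectors of $L_1$-norm at most $2W$, and it contains their sum. So Lemma 4 covers all remaining extreme points. Summing the expected times of the runs and interleaving them costs a factor of at most $m^4$. ∎

### 4.3 Other selection rules

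Hidden families also defeat some rules that use the values of the objectives.

**Theorem 5.** *Let $k=2$. Suppose that an algorithm's only information about the weights consists of the signs of $J\ge1$ affine functions of the weights, fixed in advance. If $W\ge Cm^3J^2$ for a sufficiently large constant $C$, then it needs $2^{m/2}/4$ evaluations.*

*Proof.* Let $S:=4(2n+3)J$, and draw $q,c_1,\dots,c_n$ independently and uniformly from $\{1,\dots,S\}$. The vectors $v_i:=(c_i,\,-qc_i+\eta_i)$, $i\le n$, satisfy (1) and form a hidden family with $\lambda^*=(q,1)$. On these instances, each of the affine functions has the form
$$\sum_ic_i(\alpha_i-q\beta_i)+\gamma+\sum_i\beta_i\eta_i .$$
If $\beta=0$, it does not depend on $\eta$. Otherwise scale it so that $\max_i|\beta_i|=|\beta_j|=1$. Its sign can then depend on $\eta$ only if $|\sum_ic_i(\alpha_i-q\beta_i)+\gamma|\le n$.

At most two values of $q$ give $|\alpha_j-q\beta_j|<1$. For any other $q$ and any values of the $c_i$ with $i\ne j$, at most $2n+1$ values of $c_j$ satisfy the inequality. So the probability that some sign depends on $\eta$ is at most $J(2n+3)/S=1/4$. Lemma 1, with uniform $\eta$, completes the proof. ∎

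This covers MOEA/D with a fixed trade-off set $\Lambda$ and Tchebycheff subproblems $\max_j\lambda_j(g_j(x)-z^*_j)$, where $z^*_j$ is the best value of $g_j$ seen so far. Its decisions are determined by signs of affine functions, each specified by a trade-off, two objectives, at most four search points and the position of $w_{\max}$. Thus $J=O(m|\Lambda|16^m)$. If $|\Lambda|\le2^m$, it needs $2^{\Omega(m)}$ evaluations on weights with $O(m)$ bits.

Bi-objective NSGA-II compares solutions by their front and, within a front, by crowding distance (see [2]). The crowding distance sorts the front by each objective. It is infinite at the two ends. Elsewhere it adds, over both objectives, the gap between the two neighbors divided by the range of the front.

**Theorem 6.** *Let $k=2$. Suppose that NSGA-II minimizes $g$ and uses two sortings of each front that are reverses of each other, with duplicates ordered without reference to the weights. For any population size and any variation operators that do not read the weights, it needs $\Omega(\min\{2^{m/2},(W/\log W)^{\log_32}\})$ evaluations.*

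*Proof.* Let $\ell\le n$ be the largest integer with $(\ell+1)3^\ell\le Z$. Use the hidden family
$$v_i:=\big((2\ell+1)3^{i-1}+\eta_i,\ -3^{i-1}\big)\quad(i\le\ell),\qquad\lambda^*=(1,2\ell+1).$$
The map $t(z):=\sum_iz_i3^{i-1}$ is injective on $\{-1,0,1\}^\ell$, and $|\eta^\top(z-z')|\le2\ell$ on this set. Hence $t(z)$ and $(2\ell+1)t(z)+\eta^\top z$ order the set identically. Comparing with $z=0$ shows that the fronts and their sortings do not depend on $\eta$.

Members of a front have equal matroid rank and equal size. An inner member has the same two neighbors in both sortings. By (2), its two gaps are therefore $(2\ell+1)t(z)+\eta^\top z$ and $t(z)$, for one and the same $z$. Unless all members of the front have the same fitness, which does not depend on $\eta$, the finite crowding distances are thus ordered as the values $t(z)$. The whole run is independent of $\eta$, and Lemma 1 gives the bound $2^\ell/2$. ∎

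## 5 MOEA/D with a fixed trade-off set

### 5.1 Description

We consider the MOEA/D of [4], with a set $\Lambda$ of $L_1$-normalized trade-offs and neighborhood size $N$. Subproblem $\lambda$ minimizes $f_\lambda:=\lambda^\top g$. It holds a population $P_\lambda$ of solutions with equal $f_\lambda$-value and distinct images. The run begins by evaluating one uniformly random string for each subproblem.

In each generation, the subproblems take turns in a fixed order. Each mutates a uniformly chosen member of its population and offers the offspring to the $N$ nearest subproblems, itself included. A strictly better offspring replaces the receiving population. An equally good one joins it, after which duplicate images are removed. An archive of non-dominated solutions is kept but does not affect the search.

We call $\Lambda$ *fixed* if it is chosen without knowledge of the weights. It may be random, and it may depend on the matroid, $k$ and $W$.

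### 5.2 Time to find all extreme points

**Corollary 2.** *If $m\ge2\log_2W$, then MOEA/D with any fixed $\Lambda$ and any $N$ needs $\Omega((W/\log W)^{2/3})$ evaluations.*

*Proof.* During its first $T$ evaluations, MOEA/D is a comparison algorithm with at most $T+k$ trade-offs. Indeed, if $|\Lambda|\le T$ it uses only $\Lambda$ and the unit vectors, and otherwise it is still evaluating random strings. Apply Theorem 2 with $R=1$, $L=T+k$, and $T$ a sufficiently small multiple of $(W/\log W)^{2/3}$. ∎

For $W=2^{m/2}$ this is exponential in $m$, while the tailored trade-offs of [4] give polynomial time on the same instances.

The guarantees in [4] hold for every $N$ and make no use of exchanges between subproblems. We now determine the exponent of $W$ for $N=1$, where there are no such exchanges. We must rule out that a subproblem meets an extreme point on the way to its own optimum.

**Lemma 5.** *Let $n=2dh$, and consider a doubled path in which each of $u_1,\dots,u_{2d}$ occurs $h$ times among the $v_i$. Let $x^*:=\{b_1,\dots,b_n\}$. If $N=1$, $\lambda$ is far and $m$ is sufficiently large, then subproblem $\lambda$ evaluates $x^*$ among its first $T$ search points with probability at most $T\,2^{-\Omega(m)}$.*

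*Proof.* We write *w.o.p.* for "with probability $1-2^{-\Omega(m)}$". The bounds on single steps below hold conditionally on the past, so Chernoff bounds apply by stochastic domination.

Call a pair *empty*, *single* or *double* in $x$ according to how many of its edges $x$ contains. The function $f_\lambda$ compares by rank first and, by (1), by size second. So all members of $P_\lambda$ have the same numbers $\zeta$ of empty pairs and $\xi$ of double pairs, and $(\zeta,\xi)$ never increases lexicographically. A step is *active* if it flips a bit in an empty or double pair of the parent.

*Reaching a tree.* Given that a mutation flips some bit of a specified set, it flips just one bit altogether with probability at least $(1-1/m)^{m-1}>1/3$. A one-bit flip in an empty or double pair is accepted and lowers $\zeta+\xi$ by one.

Since $\zeta\le n$ never increases, w.o.p. at most $6n$ steps flip a bit in an empty pair. The number of bits flipped in such a step is dominated by $1+\mathrm{Bin}(m,1/m)$, so w.o.p. these steps flip at most $18n$ bits in total. Only these steps can raise $\xi$, each by at most its number of flips. Thus $\zeta+\xi$ can be lowered at most $19n$ times, and w.o.p. there are at most $60n$ active steps. While $\zeta+\xi>0$, a step is active with probability at least $1/m$. So w.o.p. the population consists of trees after $120nm$ steps.

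*Moving away from $x^*$.* Let $\Delta:=\max_j|\lambda^\top u_j|$ and $\gamma:=1/(32d)$. The *gap* of a tree is its $f_\lambda$-value minus the optimum. It is the sum of $|\lambda^\top v_i|$ over the pairs in which the tree uses the worse edge. Since $\lambda$ is far, the gap of $x^*$ is at least $h\Delta/8=2\gamma n\Delta$.

While the gap of the parent is at least $\gamma n\Delta$, at least $\gamma n/2$ pairs contribute at least $\gamma\Delta/2$ each. With probability at least $\gamma n/(6m^2)$, a step flips exactly the two bits of such a pair. The gap is at most $n\Delta$ and never increases, so this can happen at most $2n/\gamma$ times. Hence there is $t_0=O(m^2)$ such that w.o.p., after $t_0$ steps in total, all parents are trees with gap below $\gamma n\Delta$. Such a tree differs from $x^*$ in more than $\gamma n$ pairs. Each later offspring therefore equals $x^*$ with probability at most $m^{-2\gamma n}$.

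*The first $t_0$ steps.* For each pair, prepare two independent sequences of random two-bit mutation masks. In each step, first draw the flips in the empty and double pairs of the parent. These decide whether the step is active. In the $j$-th active step, every single pair uses the $j$-th mask of its first sequence. If step $t$ is inactive, every single pair uses the $t$-th mask of its second sequence. This generates the correct distribution.

Call pair $i$ *frozen* if

- the initial string contains $a_i$ but not $b_i$,
- the first $60n$ masks of its first sequence flip nothing, and
- none of the first $t_0$ masks of its second sequence flips both bits.

Pairs are frozen independently, each with probability $\frac14(1-1/m)^{120n}(1-1/m^2)^{t_0}=\Omega(1)$. So w.o.p. some pair $i$ is frozen.

An inactive step that flips exactly one bit of a single pair increases $(\zeta,\xi)$, and its offspring is rejected. Suppose that there are at most $60n$ active steps. By induction, throughout the first $t_0$ steps every member of $P_\lambda$ meets pair $i$ in $\{a_i\}$, and no offspring meets it in $\{b_i\}$. So w.o.p. $x^*$ is not evaluated in this period. Adding the failure probabilities proves the lemma. ∎

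**Theorem 7.** *Let $m$ be a multiple of $4(k-1)$. There is a constant $c>0$ such that MOEA/D with $N=1$ and any fixed trade-off set needs*
$$\Omega\left(\min\left\{2^{cm},\ (W/m)^{k(k-1)}\right\}\right)\text{ evaluations.}$$
*With the grid $\Lambda_D$ and any $N$, its expected run-time on every matroid is $O(W^{k(k-1)}m^2\log(mW))$.*

*Proof.* For the lower bound we may assume that $m$ and $W/m$ are large. Apply Lemma 3 with $H:=Z/(2Cn)$ and form the doubled path of Lemma 5, which then satisfies (1). By Lemma 3(a), the image of $x^*$ is extreme, and no other tree has this image.

Only the first $T$ subproblems can take part in the first $T$ evaluations. By Lemma 3(b) and Lemma 5, one of them evaluates $x^*$ in this time with probability at most
$$T\cdot CH^{-kd}+T^2\,2^{-\Omega(m)}.$$
This is at most $1/2$ for a value of $T$ of the claimed order.

For the upper bound we follow the drift argument of [4]. The sum of the rank deficits of all subproblems loses at least a $1/(3m)$-fraction per generation in expectation. Once it is zero, (F3) shows that the sum of the optimality gaps under the integer trade-offs $D\lambda$ loses at least a $1/(3m^2)$-fraction. Both sums are initially $(mW)^{O(1)}$. By (F4), all subproblems are solved after $O(m^2\log(mW))$ expected generations, each costing $O(W^{kd})$ evaluations. By Lemma 2, all extreme points have then been found. ∎

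By Theorem 4(a), the exponent of $W$ in the run-time of GSEMO is smaller by a factor of $k$.

## 6 Conclusion

The polynomial run-time that [4] proves for finding all extreme points depends on trade-offs that carry information about the weights. No fixed trade-off set achieves it, and neither does any algorithm that only compares objective values. We determined the resulting exponent of $W$ for objective-wise algorithms, for bi-objective algorithms with a given number of fixed trade-offs, and for MOEA/D with independent subproblems.

Our lower bounds concern finding all extreme points, and do not exclude reaching an approximation guarantee sooner by other means. We leave open whether Theorem 2 is tight for $k\ge3$ and many trade-offs, and whether exchanges between subproblems can lower the exponent in Theorem 7.
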